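# Beyond scaling and modified squaring: the number of exponential actions needed for φ-functions of dissipative Kronecker sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a matrix $A$ with Kronecker sum structure, a product $e^{tA}v$ costs the same for every $t$. Quadrature with scaling and modified squaring approximates $\varphi_1(A)b,\dots,\varphi_p(A)b$ with about $p\log_2\|A\|$ such products. We ask how many are necessary, in exact arithmetic, to reach an absolute tolerance $\varepsilon\le1/4$ for all dissipative $A$ with $\|A\|_2\le\alpha$. If $\alpha$ is large and $1/\varepsilon$ is at most a fixed power of $\alpha$, the answer has order
$$\frac{\log\alpha}{\log\big(2+\log\alpha/\log(1/\varepsilon)\big)},$$
uniformly in $p$. For fixed $p$ and $\varepsilon$, the best method with nonnegative coefficients and times uses $(2+o(1))\log\alpha/\log\log\alpha$ products. We also give a subtraction-free squaring formula for a single $\varphi_p$ that takes at most $2\sqrt{2p}$ products per step. Finally, we construct quadrature rules for which, at fixed $p$ and $\alpha$, the error after $m$ products is $O(e^{-cm^3})$.

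## 1. Introduction

Exponential integrators advance a stiff system by applying $\varphi$-functions of a matrix to vectors. On tensor product grids this matrix is often a Kronecker sum, $A=A^x\oplus A^y$ in 2D. Then $e^{tA}$ is a Kronecker product of small matrices, and an *action* $v\mapsto e^{tA}v$ takes a few dense matrix products, however large $t\|A\|$ is. The $\varphi$-functions have no such factorization.

Croci and Muñoz-Matute [1] reduce the $\varphi$-functions to actions. They apply a quadrature rule with about $n$ nodes to $2^{-l}A$ and undo the scaling by the modified squaring formula of Skaflestad and Wright [2]. This takes $n+lp$ actions, a count that they minimize over $n$ and $l$. The algorithm of Caliari, Cassini and Zivcovich [3] has the same count, and the recent dense algorithm of Al-Mohy and Liu [4] uses the same recovery phase. Directional splitting [5] is cheaper, but has a fixed order of accuracy.

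In [1, 3] the cost grows like $p\log_2\|A\|$ with the norm. The error bounds of [1] give a growth like $\sqrt{\log(1/\varepsilon)}$ with the accuracy. These costs are optimized within one two-parameter family of methods. Here we minimize over all ways of combining actions, and find that the dependence on $p$, on $\|A\|$ and on $\varepsilon$ can each be improved.

Our contributions, all for dissipative matrices in exact arithmetic, are the following:

- We reproduce $l$ modified squaring steps with at most $2l\sqrt{2p}+3p$ actions. If only $\varphi_p$ is wanted, a variant without subtractions takes at most $2\sqrt{2p}$ actions per step. It takes two for $p=3$ and ten for $p=20$.
- We construct nonnegative quadrature rules of degree $n$ that are applied with $O(\sqrt n)$ actions. For fixed $p$, the accuracy then contributes $O(\log^{1/3}(1/\varepsilon))$ to the cost.
- We determine the optimal worst-case cost up to a constant factor when $1/\varepsilon$ is at most a fixed power of the norm bound. Its order does not depend on $p$, and it is sublogarithmic in the norm at fixed tolerance. For nonnegative methods at fixed $p$ and tolerance we find the exact leading constant.

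Several ingredients are borrowed. We evaluate polynomials in the manner of Paterson and Stockmeyer [6], and our squaring formula rests on B-spline subdivision [7]. The lower bound adapts Alon's argument on the rank of perturbed identity matrices [8]. Products of factors $(I+e^{tA})/2$ with random $t$ appear in the rodeo algorithm of quantum computing [9, 10], where they suppress unwanted eigencomponents. The closest uniform estimate that we know for such products is in [11], which controls $N$ frequencies with about $\log N$ factors and asks whether a smaller circuit depth is possible.

Section 2 recalls the background and defines the cost. Section 3 presents the algorithms, and Section 4 proves the cost bounds. Section 5 compares operation counts, and Section 6 concludes.

## 2. Background

### 2.1. φ-functions and modified squaring

Norms are Euclidean, $\mathrm i$ is the imaginary unit, and the time step and sign are absorbed into $A$. The matrix $A$ is *dissipative* if $A+A^*\preceq0$, or equivalently $\|e^{tA}\|\le1$ for $t\ge0$. It need not be normal. A Kronecker sum of dissipative matrices is dissipative.

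We set $\varphi_0(z)=e^z$ and, for $j\ge1$,
$$\varphi_j(z)=\int_0^1e^{tz}\frac{(1-t)^{j-1}}{(j-1)!}\,dt,\qquad\text{so that}\quad z\varphi_j(z)=\varphi_{j-1}(z)-\frac1{(j-1)!}.\tag{1}$$

Let $y(h)$ be the tuple of vectors $y_j(h)=h^j\varphi_j(hA)b$, $j=1,\dots,p$. Functions of $A$ act on each component of a tuple, and scalar $p\times p$ matrices mix the components. Let $J$ be the shift $(Jy)_j=y_{j-1}$, with $y_0=0$. The modified squaring formula [2] reads
$$y(2h)=(e^{hA}+e^{hJ})\,y(h).\tag{2}$$
It takes $p$ actions. With $N=2^l$, a sequence of $l$ steps is the map
$$y\longmapsto\sum_{i=0}^{N-1}e^{(N-1-i)hA}e^{ihJ}y.\tag{3}$$
Suppose that $A$ is dissipative and $Nh=1$. The entries of $e^{ihJ}$ then lie in $[0,1]$. Hence a perturbation $(d_1,\dots,d_p)$ of $y(h)$ changes each component of $y(1)$ by at most
$$h^{-1}\sum_q\|d_q\|.\tag{4}$$

### 2.2. Schemes and their cost

A *scheme of cost $m$* computes
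$$v_0=b,\qquad v_k=e^{t_kA}\sum_{i<k}c_{ki}v_i,\quad k=1,\dots,m,$$
and outputs linear combinations of $v_0,\dots,v_m$. The times and coefficients are complex numbers independent of $A$ and $b$. The scheme is *positive* if they are all nonnegative, as in the Gaussian method of [1]. Following the cost used in the experiments of [1] and in [3], we count neither vector updates nor the formation of the small exponentials.

By induction on $k$, every output is $Q(A)b$, where
$$Q(z)=P(e^{t_1z},\dots,e^{t_mz})\tag{5}$$
and the polynomial $P$ has degree at most one in each variable. In a positive scheme, $P$ has nonnegative coefficients.

Let $m_p(\alpha,\varepsilon)$ be the least cost of a scheme whose outputs satisfy
$$\|Q_j(A)-\varphi_j(A)\|\le\varepsilon,\qquad j=1,\dots,p,$$
for all dissipative $A$ with $\|A\|\le\alpha$. Let $m_p^+(\alpha,\varepsilon)$ be the same minimum over positive schemes. Our lower bounds are proved on 2D Kronecker sums, so all results also hold when $A$ is restricted to Kronecker sums.

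We use the following form of the idea in [6].

**Lemma 2.1.** *Let $E=e^{hA}$ with $h>0$, let $P_1,P_2$ be polynomials of degrees at most $n_1,n_2$, and let $a\ge1$ be an integer. Then $P_1(E)u_1+P_2(E)u_2$ can be formed with $a-1+\lfloor n_1/a\rfloor+\lfloor n_2/a\rfloor$ actions. The computation is positive if $P_1$ and $P_2$ have nonnegative coefficients. In particular, one polynomial of degree $n$ takes at most $2\sqrt n$ actions.*

*Proof.* Compute $E^{ak}u_i$ for $1\le k\le n_i/a$. The target is $\sum_{r<a}E^rg_r$, where each $g_r$ is a combination of these vectors and of $u_1,u_2$. Horner's rule finishes with $a-1$ actions. For the last claim take $a=\lceil\sqrt n\rceil$. ∎

## 3. New algorithms

We first shorten the squaring phase, then remove its dependence on $p$, and finally shorten the quadrature phase.

### 3.1. Squaring with $O(\sqrt p)$ actions per step

For integers $N,q\ge1$ define
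$$S_{N,q}(x)=\sum_{i=0}^{N-1}\binom i{q-1}x^{N-1-i}.$$

**Lemma 3.1.** *We have*
$$S_{N,q}(x)=\binom Nq+(x-1)S_{N,q+1}(x),\tag{6}$$
$$S_{2N,q}(x)=(1+x)^qS_{N,q}(x^2)+R_{N,q}(x),\tag{7}$$
*where $R_{N,1}=0$ and, for $q\ge2$, $R_{N,q}$ has nonnegative coefficients and degree at most $q-2$.*

*Proof.* For $|x|>1$ the binomial series gives
$$\frac{x^N}{(x-1)^q}=S_{N,q}(x)+U_{N,q}(x),\qquad U_{N,q}(x)=\sum_{i\ge0}\binom{N+i}{q-1}x^{-1-i}.\tag{8}$$
To obtain (6), multiply the expansion for $q+1$ by $x-1$ and take polynomial parts. Next, take polynomial parts in
$$\frac{x^{2N}}{(x-1)^q}=(1+x)^q\frac{x^{2N}}{(x^2-1)^q}.$$
This gives (7), with $R_{N,q}$ the polynomial part of $(1+x)^qU_{N,q}(x^2)$. That polynomial has the stated properties. ∎

Set $\sigma_1=1$ and, for $q\ge2$,
$$\sigma_q=\min_{a\ge1}\Big(a-1+\Big\lfloor\frac qa\Big\rfloor+\Big\lfloor\frac{q-2}a\Big\rfloor\Big).$$
The choice $a=\lceil\sqrt{2q}\rceil$ gives $\sigma_q\le2\sqrt{2q}$. By (7) and Lemma 2.1, $S_{2N,q}(E)u$ is obtained from $S_{N,q}(E^2)u$ and $u$ by a positive computation with $\sigma_q$ actions.

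Algorithm 1 reduces the whole map (3) to one such recursion. Its first step is a discrete analogue of the reduction to a single $\varphi$-function used by Niesen and Wright [12].

> **Algorithm 1.** A block of $l$ squaring steps.
>
> **Input:** A tuple $y=(y_1,\dots,y_p)$, a step $h>0$, and $N=2^l$.
>
> Write $E=e^{hA}$ and $D=E-I$. Choose a scalar matrix $T$ with $e^{hJ}=T(I+J)T^{-1}$.
>
> 1. Set $v=T^{-1}y$, $w_1=v_p$, and $w_{q+1}=Dw_q+v_{p-q}$ for $q=1,\dots,p-1$.
> 2. Set $u_p=S_{N,p}(E)w_p+\sum_{q=1}^{p-1}\binom Nqw_q$, using (7) with $x=E^{N/2},E^{N/4},\dots,E$.
> 3. Set $u_{k-1}=Du_k+((I+J)^Nv)_k-E^Nv_k$ for $k=p,\dots,2$.
>
> **Output:** The tuple $Tu$.

**Theorem 3.2.** *Algorithm 1 evaluates (3) exactly with at most $l\sigma_p+3(p-1)$ actions.*

*Proof.* The matrix $e^{hJ}-I$ is strictly lower triangular with nonzero subdiagonal entries. It is therefore similar to $J$, so $T$ exists. The value of (3) is $T\bar u$, where
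$$\bar u=\sum_{i<N}E^{N-1-i}(I+J)^iv.$$
The binomial theorem gives $\bar u_p=\sum_{q=1}^pS_{N,q}(E)v_{p-q+1}$. By (6),
$$S_{N,q}(E)w_q+S_{N,q+1}(E)v_{p-q}=\binom Nqw_q+S_{N,q+1}(E)w_{q+1}.$$
Summing over $q=1,\dots,p-1$ shows that $\bar u_p=u_p$.

The geometric sum $\bar u$ satisfies $(J-D)\bar u=((I+J)^N-E^N)v$. The $k$-th component of this identity is the recurrence of step 3, so $\bar u=u$. Since $S_{1,p}$ is constant, the three steps take at most $p-1$, $l\sigma_p$ and $2(p-1)$ actions. ∎

Steps 1 and 3 involve subtractions. They can be avoided when only $\varphi_p$ is needed.

**Theorem 3.3.** *Let $N=p2^l$ and $h=1/N$. The vector $s=S_{N,p}(e^{hA})b$ is computed by a positive scheme of cost $l\sigma_p$, and*
$$\varphi_p(A)b=\int_0^{2^{-l}}\beta(t)e^{tA}s\,dt+\int_0^{2^{-l}}\gamma(t)e^{tA}b\,dt.\tag{9}$$
*The weights $\beta,\gamma$ are nonnegative and independent of $A$ and $b$. They are polynomials of degree less than $p$ on each panel $(ih,(i+1)h)$.*

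*Suppose that $A$ is dissipative and that each integral is replaced by a nonnegative rule on $[0,2^{-l}]$ that is exact, for its weight, on polynomials of degree less than $r$, where $r\ge1$. Then the error is at most*
$$\frac{2\,(2^{-l}\|A\|)^r}{p!\,r!}\,\|b\|.\tag{10}$$

*Proof.* Since $S_{p,p}=1$, we obtain $s$ by applying (7) $l$ times.

Let $\beta$ be the $p$-fold convolution of the indicator of $[0,h]$. It is supported on $[0,2^{-l}]$, and $\int\beta(t)e^{tz}dt=(e^{hz}-1)^p/z^p$. For $\operatorname{Re}z>0$, multiply (8), with $q=p$ and $x=e^{hz}$, by this transform. The left side becomes $e^z/z^p$, which is the transform of $(1-t)^{p-1}/(p-1)!$ on $(-\infty,1)$. By uniqueness of Laplace transforms, for almost all $t$,
$$\mathbf 1_{t<1}\frac{(1-t)^{p-1}}{(p-1)!}=\sum_{i\ge0}\binom i{p-1}\beta\big(t-(N-1-i)h\big).$$
Multiply by $e^{tA}b$ and integrate over $t\ge0$. The terms with $i<N$ are supported in $t\ge0$ and give the first integral in (9). The other terms vanish for $t>2^{-l}$, and their sum on $t\ge0$ defines $\gamma$.

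For dissipative $A$, the Taylor polynomial of $e^{tA}$ of degree $r-1$ has error at most $(t\|A\|)^r/r!$, and $\|s\|\le S_{N,p}(1)\|b\|$. Setting $A=0$ in (9) gives $S_{N,p}(1)\int\beta+\int\gamma=1/p!$. Together these facts give (10). ∎

### 3.2. Removing the dependence on $p$

When $h$ is small, the components $y_j(h)$ with large $j$ have little effect on the result. We can therefore run Algorithm 1 on shorter tuples at the finer scales.

> **Algorithm 2.** Squaring with truncated tuples.
>
> **Input:** A vector $b$, an integer $p$, and a power of two $L\ge2$.
>
> 1. At $h=2^{-L}$, set $y=(hb,0,\dots,0)$.
> 2. For $k=L,L/2,\dots,2$, advance the first $\min(p,2L/k)$ components from $h=2^{-k}$ to $h=2^{-k/2}$ by Algorithm 1. Leave the other components equal to zero.
> 3. Apply (2) once to the whole tuple, with $h=1/2$.
>
> **Output:** Approximations $Q_j(A)b$ of $\varphi_j(A)b$, $j=1,\dots,p$.

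**Theorem 3.4.** *Algorithm 2 has cost at most $14L$ for every $p$. Its outputs satisfy $|Q_j(z)|\le1$ for $\operatorname{Re}z\le0$, and*
$$|Q_j(\mathrm i\omega)-\varphi_j(\mathrm i\omega)|\le2^{-L/2}(1+|\omega|),\qquad\omega\in\mathbb R.\tag{11}$$
*The same outputs are produced by a positive scheme of cost at most $L(3+\log_2p)$.*

*Proof.* By Theorem 3.2, block $k$ costs at most $2\sqrt{Lk}+6L/k$. Step 3 costs at most $L$, since at most $L$ components are nonzero. The geometric sums give a total below $14L$.

Using (2) in place of Algorithm 1 gives the same outputs by a positive scheme. Its cost is at most $L+\sum_k\min(pk/2,L)\le L(3+\log_2p)$.

The recursion (2) is lower triangular. Block $k$ is therefore equivalent to advancing the whole tuple and then, at $h=2^{-k/2}$, discarding the components with index above $2L/k$. Take $b=1$ and a scalar $A=z$. Each computed component $y_q$ is an exponential sum with nonnegative times and coefficients. By induction, its value at $z=0$ is at most the exact value $h^q/q!$. Hence $|y_q|\le h^q/q!$ for $\operatorname{Re}z\le0$, and in particular $|Q_j|\le1$ there.

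Now let $z=\mathrm i\omega$. By (4), the discarding in block $k$ contributes an error of at most
$$h^{-1}\sum_{q>2L/k}\frac{h^q}{q!}\le h^{2L/k}=2^{-L}.$$
Since $|\varphi_1(\mathrm ih\omega)-1|\le h|\omega|/2$, the starting value contributes at most $2^{-L}(1+|\omega|)$. There are $\log_2L$ blocks, and $1+\log_2L\le2^{L/2}$. This proves (11). ∎

### 3.3. Quadrature with $O(\sqrt n)$ actions

By Lemma 2.1, nodes in arithmetic progression can share actions. We build a rule from progressions that are graded towards the endpoints. The duality argument for nonnegative weights is standard, see for instance [13].

**Theorem 3.5.** *For every $n\ge1$ there is a quadrature rule on $[0,1]$ with nonnegative weights that is exact for polynomials of degree at most $n$. Its nodes $x_i$ can be chosen so that every sum $\sum_ic_ie^{x_ihA}u$ with $c_i\ge0$ and $h>0$ is computed by a positive scheme of cost $O(\sqrt n)$.*

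*Proof.* Let $K$ be the least power of two with $K\ge6(n+1)$. As nodes take the progressions
$$G_j=\{i2^j/K^2:0\le i\le2^j\},\qquad0\le j\le\log_2K,$$
and their reflections $1-G_j$. Assign each node to one progression containing it. A sum over $G_j$ or $1-G_j$ costs at most $2\cdot2^{j/2}+1$ actions, so the total is $O(\sqrt K)$.

In $[4^{j-1}/K^2,4^j/K^2]$, consecutive nodes differ by at most $2^j/K^2$, so their square roots differ by at most $1/K$. The latter also holds in $[0,1/K^2]$. Put $x=\sin^2(\theta/2)$. For $x\le1/2$ we have $d\theta\le2\sqrt2\,d\sqrt x$, and $1/2$ is a node. By symmetry, the nodes split $[0,\pi]$ into cells of length at most $3/K$.

By Farkas' lemma, it suffices to show that $\int_0^1P\ge0$ for every real polynomial $P$ of degree at most $n$ that is nonnegative at the nodes. The function $g(\theta)=P(x(\theta))\sin\theta$ is an odd trigonometric polynomial of degree at most $n+1$. It is nonnegative at the ends of every cell, so its negative part $g_-$ is bounded on each cell by the integral of $|g'|$ over that cell. Bernstein's inequality in $L^1$ [14, Ch. X] states that $\|g'\|_1\le(n+1)\|g\|_1$. Therefore
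$$\int_0^\pi g_-\le\frac3K\int_0^\pi|g'|\le\frac12\int_0^\pi|g|.$$
It follows that $2\int_0^1P=\int_0^\pi|g|-2\int_0^\pi g_-\ge0$. ∎

**Remark 3.1.** Linear combinations with different vectors cost no more, by the transposition principle [15]. Suppose a scheme outputs $Q_j(A)b=\sum_kd_{jk}v_k$. For $k=m,\dots,0$ set
$$g_k=\sum_jd_{jk}b_j+\sum_{i>k}c_{ik}e^{t_iA}g_i.$$
Expanding both recurrences shows that $g_0=\sum_jQ_j(A)b_j$, and only $m$ actions are used. Applied to the method of [1], this gives $n+lp$ actions for $\sum_j\varphi_j(A)b_j$. The method of [3] uses $np+lp$, although it also returns intermediate time scales.

## 4. Cost bounds

We need the half-plane form of von Neumann's inequality.

**Theorem 4.1** (von Neumann [16]). *Let $A$ be dissipative. Let $f$ be analytic in a neighbourhood of the closed left half-plane and tend to zero at infinity there. Then $\|f(A)\|\le\sup_{\omega\in\mathbb R}|f(\mathrm i\omega)|$.*

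Our main results are the following theorem and corollary.

**Theorem 4.2.** *Let $p\ge1$, $\alpha\ge2$, $0<\varepsilon\le1/4$, and $\lambda=\log\alpha/\log(1/\varepsilon)$.*

*(a) With an absolute constant $C$,*
$$\frac{\log(\alpha/(4\pi))}{\log(1+\lceil\lambda\rceil)}\le m_p(\alpha,\varepsilon)\le C\,\frac{\log(\alpha/\varepsilon)}{\log(1+\lceil\lambda\rceil)}.$$

*(b) For fixed $p$ and $\varepsilon$, as $\alpha\to\infty$,*
$$m_p^+(\alpha,\varepsilon)=(2+o(1))\frac{\log\alpha}{\log\log\alpha}.$$

*(c) With a constant $C_p$ depending only on $p$,*
$$m_p(\alpha,\varepsilon)\le\sigma_p\log_2\alpha+C_p\log^{1/3}(1/\varepsilon),\qquad m_p^+(\alpha,\varepsilon)\le p\log_2\alpha+C_p\log^{1/3}(1/\varepsilon).$$
*If only $\varphi_p$ is required, a positive scheme satisfies the first of these bounds.*

**Corollary 4.3.** *Let $\kappa>0$, $\alpha\ge16\pi^2$ and $\alpha^{-\kappa}\le\varepsilon\le1/4$. Then $m_p(\alpha,\varepsilon)$ equals $\log\alpha/\log(2+\lambda)$ up to factors depending only on $\kappa$.*

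*If instead $\alpha\to\infty$ with $\varepsilon\le1/\alpha$ and $\log(1/\varepsilon)=o(\log^3\alpha)$, then $m_1(\alpha,\varepsilon)$ and $m_1^+(\alpha,\varepsilon)$ are both $(1+o(1))\log_2\alpha$.*

*Proof.* The first claim of the corollary follows from (a). The second follows from (c) and the lower bound in (a), because $\lceil\lambda\rceil=1$. We prove the theorem in five steps.

**Step 1: a random filter.** Put $\eta=\varepsilon/10$ and $\Omega=\alpha/\eta$. For an integer $q\ge2$, let $M$ be the least integer with
$$M>\frac{2\log(\Omega+1)+4q\log(1/\eta)}{\log(\pi q/4)}.\tag{12}$$
Set $\tau=\eta/M$ and $\omega_0=2\pi/\tau$. Draw $t_1,\dots,t_M$ independently and uniformly from $[0,\tau]$, and let
$$W(z)=\prod_{k=1}^M\frac{1+e^{t_kz}}2,\qquad\text{so that}\quad|W(\mathrm i\omega)|=\prod_{k=1}^M|\cos(\omega t_k/2)|.$$
For $\omega\ge\omega_0$, the angle $\omega t_k/2$ is uniform on an interval of length at least $\pi$. Hence
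$$\mathbb E\cos^{2q}(\omega t_k/2)\le2\binom{2q}q4^{-q}\le\frac2{\sqrt{\pi q}}.$$
Markov's inequality and (12) give
$$\mathbb P\big(|W(\mathrm i\omega)|>\eta\big)\le\eta^{-2q}(\pi q/4)^{-M/2}<\frac1{\Omega+1}.$$
By a union bound, we can fix the times so that $|W(\mathrm i\omega)|\le\eta$ at all points $\omega=\omega_0+n$ with $n=0,\dots,\lfloor\Omega\rfloor$. On the imaginary axis, $|W'|\le\frac12\sum_kt_k\le\eta/2$. Since $|W(\mathrm i\omega)|$ is even in $\omega$, we obtain
$$|W(\mathrm i\omega)|\le2\eta\quad(\omega_0\le|\omega|\le\Omega),\qquad|W(\mathrm i\omega)-1|\le\frac{\eta|\omega|}2\quad(\omega\in\mathbb R).\tag{13}$$

**Step 2: the upper bounds in (a) and (b).** Apply Algorithm 2 to $W(A)b$, with the least admissible $L$ such that $2^{-L/2}(1+\omega_0)\le\eta$. Then $L=O(\log(M/\varepsilon))$. The $j$-th error function is
$$F=Q_jW-\varphi_j=(Q_j-\varphi_j)W+\varphi_j(W-1).$$
By (1), $|\omega\varphi_j(\mathrm i\omega)|\le2$, so by (13) the second term has modulus at most $\eta$ on the imaginary axis. The first term has modulus at most $\eta$ for $|\omega|\le\omega_0$ by (11), and at most $4\eta$ for $\omega_0\le|\omega|\le\Omega$ by (13). Moreover, $|F|\le2$ in the closed left half-plane.

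It follows that $f(z)=F(z)/(1-z/\alpha)$ is bounded by $5\eta$ on the whole imaginary axis. Theorem 4.1 gives
$$\|F(A)\|\le\|I-A/\alpha\|\,\|f(A)\|\le10\eta=\varepsilon.$$
By Theorem 3.4, with absolute implied constants,
$$m_p\le M+O\big(\log(M/\varepsilon)\big),\qquad m_p^+\le M+O\big(\log(2p)\log(M/\varepsilon)\big).\tag{14}$$

For (a), choose $q=1+\lceil\lambda\rceil$ and write $B=\log(\alpha/\varepsilon)/\log q$. The numerator in (12) is $O(\log(\alpha/\varepsilon))$, and $\log(\pi q/4)\ge\frac12\log q$. Also $B\ge\log(1/\varepsilon)>1$, because $\log q\le1+\lambda$. Thus $M=O(B)$, and (14) gives $m_p=O(B)$.

For (b), choose $q=\lceil\log\alpha/\log\log\alpha\rceil$. Then $M=(2+o(1))\log\alpha/\log\log\alpha$, and the remaining term in (14) is $O(\log\log\alpha)$.

**Step 3: the lower bound in (a).** Let $N=\lfloor\alpha/(2\pi)\rfloor+1$, so that $\alpha/(2\pi)<N\le\alpha$. Take
$$A^x=-A^y=2\pi\mathrm i\,\operatorname{diag}(1,\dots,N).$$
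Their Kronecker sum is skew-Hermitian with norm at most $\alpha$, and its eigenvalues are $2\pi\mathrm i(r-s)$ for $1\le r,s\le N$. At these points $\varphi_1$ equals $\delta_{rs}$. For any admissible scheme of cost $m$, the matrix $K_{rs}=Q_1(2\pi\mathrm i(r-s))$ therefore satisfies
$$|K_{rs}-\delta_{rs}|\le\varepsilon.\tag{15}$$

Let $q=\lceil\lambda\rceil$ and $H_{rs}=(K_{rs}/K_{rr})^q$. In (5), each argument of $P$ is a function of $r$ times a function of $s$, and so is every monomial in these arguments. The polynomial $P^q$ has at most $(q+1)^m$ monomials. Hence $\operatorname{rank}H\le(q+1)^m$.

On the other hand, $H$ has unit diagonal. Since $\varepsilon/(1-\varepsilon)\le\sqrt\varepsilon$, its other entries satisfy $|H_{rs}|^2\le\varepsilon^q\le1/\alpha\le1/N$. Thus
$$\operatorname{rank}H\ge\frac{|\operatorname{tr}H|^2}{\|H\|_F^2}\ge\frac N2>\frac\alpha{4\pi}.$$
Comparing the two estimates proves the bound.

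**Step 4: the lower bound in (b).** Keep the same matrix and suppose that the scheme is positive. For large $\alpha$, Step 3 gives $m\ge1$. The coefficients of $P$, divided by $Q_1(0)$, form the distribution of a random vector $\xi\in\{0,1\}^m$. With $t=(t_1,\dots,t_m)$, inequality (15) gives, for integers $n$,
$$\big|\mathbb E\,e^{2\pi\mathrm in\langle\xi,t\rangle}\big|\le\tfrac13,\qquad0<|n|<N.\tag{16}$$

Let $\Sigma=I+\mathbb E\,\xi\xi^T$ and $\mathcal E=\{x\in\mathbb R^m:x^T\Sigma x\le(4\pi)^{-2}\}$. The diagonal entries of $\Sigma$ are at most 2, so $\det\Sigma\le2^m$ by Hadamard's inequality. A ball of radius $1/(4\pi)$ contains a cube of side $1/(2\pi\sqrt m)$. Therefore
$$\operatorname{vol}\mathcal E\ge(8\pi^2m)^{-m/2}.$$
Since $\Sigma\succeq I$, the set $\mathcal E$ projects injectively to the torus $\mathbb R^m/\mathbb Z^m$.

The translates $nt+\mathcal E$, $0\le n<N$, are disjoint in the torus. Otherwise $nt\equiv x\pmod{\mathbb Z^m}$ for some $0<|n|<N$ and some $x\in2\mathcal E$. As $\xi$ is integral, we would have
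$$\mathbb E\cos(2\pi n\langle\xi,t\rangle)=\mathbb E\cos(2\pi\langle\xi,x\rangle)\ge1-2\pi^2x^T\Sigma x\ge\tfrac12,$$
contrary to (16). Comparing volumes gives $N\le(8\pi^2m)^{m/2}$, and so $m\ge(2-o(1))\log\alpha/\log\log\alpha$.

**Step 5: proof of (c).** Set
$$k=\big\lceil(\log_2(4/\varepsilon))^{1/3}\big\rceil,\qquad l=\lceil\log_2\alpha\rceil+k,\qquad r=k^2,$$
so that $(2^{-l}\alpha)^r\le\varepsilon/4$. Take the rule of Theorem 3.5 with degree $r+p$. Each sum over its nodes costs $O(k+\sqrt p)$ actions.

With $h=2^{-l}$, apply this rule to (1) to approximate each $y_q(h)$. The Taylor argument of Theorem 3.3 bounds the error by $2h^q(h\alpha)^r\|b\|/q!$. By (4), the final errors are at most $2(e-1)(h\alpha)^r\|b\|\le\varepsilon\|b\|$. Recovering $y(1)$ by Algorithm 1 or by (2) gives the two stated costs.

For $\varphi_p$ alone, apply the rule on each of the $p$ panels to both integrands in (9). This gives nonnegative rules for the weights $\beta$ and $\gamma$ that are exact below degree $r$. By (10), the error is at most $\varepsilon\|b\|$. The scheme is positive and costs $l\sigma_p+O(p(k+\sqrt p))$. ∎

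**Remark 4.1.** Step 3 uses only that each action multiplies the $(r,s)$ entry by a function of $r$ times a function of $s$. The lower bound in (a) therefore persists if the scalars may depend on $A$ and each action is replaced by an arbitrary product $f_k(A^x)\otimes g_k(A^y)$. This covers directional splitting [5]. It does not cover methods that diagonalize the factors and then apply an arbitrary entrywise multiplier.

## 5. Operation counts

We report counts that follow from Section 3, and have not run floating-point experiments. The table lists the actions per squaring step when only $\varphi_p(A)b$ is wanted.

| $p$ | 1 | 2 | 3 | 4 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|---|
| Modified squaring (2) | 1 | 2 | 3 | 4 | 5 | 10 | 20 |
| Positive recursion (7) | 1 | 2 | 2 | 3 | 4 | 7 | 10 |

For example, let $p=3$, $s_N=S_{N,3}(e^{A/N})b$ and $c=\binom N2$. Starting from $s_3=b$, a step consists of
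$$g=e^{A/N}s_N,\qquad s_{2N}=s_N+3g+3cb+e^{A/(2N)}(3s_N+g+cb).$$

The largest 3D test in [1] has $p=20$ and $l=9$, so its squaring phase takes 180 actions. Algorithm 1 produces the same twenty vectors with at most 147. For $\varphi_{20}$ alone, Theorem 3.3 takes 90, but needs two quadrature sums instead of one.

**Remark 5.1.** Algorithm 1 may suffer severe cancellation, so the positive variants in Theorems 3.3 and 3.4 are the natural candidates for implementation. The random filter improves the order of the cost only when $\log\alpha/\log(1/\varepsilon)$ is large. At tight tolerances its interest is theoretical.

## 6. Conclusions

We determined the order of the number of actions needed for the $\varphi$-functions of dissipative Kronecker sums, for absolute tolerances no smaller than a fixed negative power of the norm bound. In exact arithmetic, the factor $p$ in the cost of modified squaring can be removed. At fixed $p$ and tolerance, the best positive scheme takes $(2+o(1))\log\alpha/\log\log\alpha$ actions. For $\varphi_1$ at the tighter tolerances of Corollary 4.3, one action per doubling of the norm is asymptotically optimal.

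Three questions remain open: (1) whether the exponent $1/3$ and the growth $\sqrt p$ in Theorem 4.2(c) are optimal at very high accuracy; (2) the leading constant for general schemes at fixed tolerance, which our bounds place between 1 and 2; (3) whether positive schemes can attain the bound of Theorem 4.2(a) uniformly in $p$.
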